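# Missing Entries Can Help Fusion Clustering: Sharp Limits for Non-convex Penalties in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poddar and Jacob cluster incomplete data by adding a non-convex fusion penalty to a least-squares fit of the observed entries. We determine how far the global minimizer of this objective can be improved by changing the penalty. We consider $K$ clusters of $M$ points with independent noise, where $K$ and $M$ are fixed and the dimension $P$ tends to infinity. The $\ell_0$ penalty recovers the clusters when the normalized squared separation exceeds an explicit number $\Gamma$. For equidistant centres and $K\le 2M$, every non-decreasing penalty that is concave in the squared distance fails below $\Gamma$, even if it is tuned using the true labels. In the same setting, every non-decreasing penalty fails below $\Gamma/2$. The factor $1/2$ is asymptotically attained for complete data and large $K$. The threshold *decreases* as entries are removed, from $K-1/M$ to $0$. For Gaussian mixtures with $K\le 2M$, keeping a random fraction $P^{-1/4}$ of the entries lowers the required distance between centres from order $P^{1/2}$ to order $P^{3/8}$. No sampling rate, combined with any non-decreasing penalty chosen from the observed entries, improves this exponent.

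## 1 Introduction

Fusion methods give each data point its own centre estimate and penalize the differences between the estimates. Points whose estimates coincide form a cluster. The best understood example is sum-of-norms clustering [2], whose penalty is convex. It recovers clusters that are far enough apart [3], [4], and some of its limits are known. Dunlap and Mourrat [5] showed that in high dimension it can fail on two unit balls whose centres are almost $2\sqrt2$ apart. Nguyen and Mamitsuka [6] showed that its clusters always lie in disjoint balls. Many non-convex penalties have been proposed in its place [7], [8], [9]. For concave penalties, Ma and Huang [9] give conditions under which the oracle estimator is a local minimizer.

When entries are missing, a natural loss is the squared error on the observed entries, as in $k$-POD [10]. Poddar and Jacob [1] brought non-convex fusion penalties to this setting. Their theory treats an $\ell_0$ penalty with hard data constraints, under separation conditions that do not involve the number of clusters. On real data they use an unconstrained least-squares formulation, and they select its penalty by experiment. This leaves open what the unconstrained formulation can achieve with the best possible penalty. For general estimators, Even [11] has recently studied the statistical and computational thresholds of Gaussian mixtures with missing entries. There, the required squared separation is inversely proportional to the sampling rate.

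This paper finds the exact threshold of the unconstrained formulation for equal-sized clusters, when the dimension grows and the number of points is fixed (the regime of [12]). We first compute a threshold $\Gamma$ above which the $\ell_0$ penalty succeeds. We then show that, for equidistant centres and $K\le2M$, no penalty in the class underlying the reweighting algorithm of [1] succeeds below $\Gamma$. This class includes the sum-of-norms, $\ell_p$ and $H_1$ penalties, as well as MCP and SCAD. The negative results in [5], [6] concern one convex penalty and complete data. Ours holds for the whole class at once, allows missing entries, and has a matching upper bound.

The threshold depends on the sampling rate in the opposite direction to the statistical threshold: removing entries lowers it. For Gaussian mixtures we also find where this benefit ends, which gives the exponent $3/8$. Our results concern global minimizers, rather than the iterates of a particular algorithm.

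## 2 Clustering using the unconstrained $\ell_0$ fusion penalty

### 2.1 Background

The points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^P$ are the columns of $\mathbf X=(x_{ri})$. They belong to clusters $C_1,\dots,C_K$ of size $M$, where $K,M\ge2$ and $n=KM$. Point $i$ has label $k(i)$, and the matrix $\mathbf S_i$ selects its observed entries. Absorbing the regularization parameter into the penalty $\phi$, the unconstrained formulation of [1, Section 3.2] minimizes

$$
F_\phi(\mathbf U)=\mathcal L(\mathbf U)+\sum_{i=1}^n\sum_{j=1}^n\phi(\|\mathbf u_i-\mathbf u_j\|),\qquad 
\mathcal L(\mathbf U)=\sum_{i=1}^n\|\mathbf S_i(\mathbf u_i-\mathbf x_i)\|^2 .\tag{1}
$$

Norms are Euclidean for vectors and Frobenius for matrices. We consider two classes of penalties.

- A penalty $\phi:[0,\infty)\to[0,\infty)$ is **monotone** if it is non-decreasing and $\phi(0)=0$. It need not be continuous.
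- A monotone penalty is **half-quadratic** if $y\mapsto\phi(\sqrt y)$ is concave. This is the standard condition [13] behind the quadratic majorization used in [1].

Every concave monotone penalty is half-quadratic, including the $\ell_0$ penalty $\lambda\mathbf 1(t>0)$. So is the $H_1$ penalty $\lambda(1-e^{-t^2/2\sigma^2})$.

A matrix $\mathbf U$ induces the partition of the points according to equality of the $\mathbf u_i$. We say that $\phi$ **recovers** the clusters if (1) has a global minimizer and every global minimizer induces the true partition. We say that $\phi$ **fails** if no global minimizer induces it.

### 2.2 Central Assumptions

We fix $K$ and $M$, let $P\to\infty$, and write $\mathbf x_i=\mathbf c_{k(i)}+\boldsymbol\zeta_i$. The noise, the centres and the sampling pattern are mutually independent.

**A.1: Noise.** The entries of the $\boldsymbol\zeta_i$ are independent samples from a fixed law with mean $0$, variance $1$ and finite fourth moment.

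**A.2: Centres.** The rows $(c_{r1},\dots,c_{rK})$, $r\le P$, are independent, and $\mathbb E c_{rk}^4$ is bounded by a constant. Deterministic centres with bounded entries are allowed.

**A.3: Sampling.** Each entry is observed independently with probability $p_0\in(0,1]$.

The normalized squared separation is

$$
s=\frac1{2P}\min_{k\ne l}\mathbb E\|\mathbf c_k-\mathbf c_l\|^2 .
$$

Thus $\mathbb E\|\mathbf x_i-\mathbf x_j\|^2$ equals $2P$ within a cluster and is at least $2P(1+s)$ across clusters. The centres are **equidistant** if every pair attains the minimum. Examples are a regular simplex and centres with i.i.d. entries.

Both $s$ and $p_0$ may depend on $P$. "With high probability" means with probability tending to $1$. Implied constants depend only on $K$, $M$ and the moment bounds.

### 2.3 Noisy Clusters with Missing Entries

The results use the following quantities.

- The set $\Omega_r$ of points whose $r$-th feature is observed.
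- The cost of fitting one centre to a set $A$ of points:
$$\mathrm{SS}(A)=\min_{\mathbf u}\sum_{i\in A}\|\mathbf S_i(\mathbf u-\mathbf x_i)\|^2 .$$
- The fraction of pairs that join different clusters, $f=(n-M)/(n-1)>1/2$.
- The weight of a pair inside a group of size $m\geq2$:
$$g(m)=\frac{mp_0-1+(1-p_0)^m}{m(m-1)} .$$
- The threshold:
$$\Gamma=\frac1f\left(\frac{g(M)}{g(n)}-1\right).\tag{2}$$

**Lemma 2.1.** *(a) The function $g$ is positive and strictly decreasing. For $M\le m\le n$,*
$$(m-1)\,(g(M)-g(m))\le(m-M)\,\Gamma\, g(m).$$
*(b) $\Gamma$ is strictly increasing in $p_0$. It equals $K-1/M$ at $p_0=1$, and $\Gamma=(n-1)p_0/3+O(p_0^2)$ as $p_0\to0$. Moreover, $\Gamma\asymp p_0$ and $g(n)\asymp p_0^2$.*

The proof is in Appendix A.

Call a statistic **admissible** if it has the form $Z=\sum_rQ_{\Omega_r}(x_{r1},\dots,x_{rn})$ with the following properties. Each $Q_\Omega$ is a quadratic form depending only on $\Omega$. It is unchanged when one constant is added to all its arguments, and it vanishes if $|\Omega|\le1$.

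**Lemma 2.2.** *Under A.1–A.3, an admissible statistic $Z$ has variance $O(p_0^2P)$. Its mean depends on the law of $\mathbf X$ only through the numbers $\mathbb E\|\mathbf x_i-\mathbf x_j\|^2$. The statistic $\mathrm{SS}(A)$ is admissible, and for $|A|\geq2$,*
$$\mathbb E\,\mathrm{SS}(A)=g(|A|)\sum_{i<j\in A}\mathbb E\|\mathbf x_i-\mathbf x_j\|^2 .\tag{3}$$

The proof is in Appendix B.

Equation (3) explains why missing entries help. With complete data $g(m)=1/m$. A pair then costs $K$ times less in the group of all points than in a group of size $M$, while the $\ell_0$ penalty rewards every fused pair equally. The objective therefore favours large groups, much as modularity does [14]. For small $p_0$, we have $g(m)\approx p_0^2/2$ for all $m\le n$, and this preference disappears.

**Theorem 2.3.** *Assume A.1–A.3 and $(s-\Gamma)\,p_0\sqrt P\to\infty$. Then the penalty $\lambda\mathbf 1(t>0)$ with*
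$$\lambda=P\left[g(M)+\tfrac12 g(n)(s-\Gamma)\right]$$
*recovers the clusters with high probability.*

The proof is in Appendix C. For fixed $s$ and $p_0$, the hypothesis is simply $s>\Gamma$.

## 3 Relaxations of the $\ell_0$ penalty

### 3.1 A certificate of failure

We first give a deterministic condition that rules out a whole class of penalties. Let $N_r=|\Omega_r|$ and $N_{rk}=|\Omega_r\cap C_k|$. Let $\bar x_r$ and $\bar x_{rk}$ be the means of $x_{ri}$ over these two sets. Empty means and $0/0$ are set to zero. We define:

- The centred, mean-imputed data: $\tilde x_{ri}=x_{ri}-\bar x_r$ if $i\in\Omega_r$, and $\tilde x_{ri}=0$ otherwise. The total sum of squares is $T=\|\tilde{\mathbf X}\|^2=\mathrm{SS}(\{1,\dots,n\})$.
- The root mean square $D_2$ and the maximum $D_\infty$ of the distances $\|\tilde{\mathbf x}_i-\tilde{\mathbf x}_j\|$, $i<j$. Since $\sum_i\tilde{\mathbf x}_i=\mathbf 0$, we have $D_2^2=2T/(n-1)$.
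- For two clusters $k\neq l$, with $\omega_r=N_{rk}N_{rl}/N_r$ and $z_r=\bar x_{rk}-\bar x_{rl}$:
$$B_{kl}=\sum_r\omega_rz_r^2,\qquad H_{kl}=\sum_r\omega_r^2z_r^2 .$$
- The ratio
$$R(D)=\frac1\beta\max_{k<l}\max\left\{B_{kl},\,D\sqrt{H_{kl}}\right\},\qquad \beta=\frac MKD_2^2=\frac{fT}{\binom K2}.$$

**Lemma 3.1.** *Fix any data and sampling pattern with $T>0$. Let $\phi$ be half-quadratic and $D=D_2$, or let $\phi$ be monotone and $D=D_\infty$. Suppose that $R(D)<1$. Let $\mathbf U$ be a global minimizer of (1), and let $\mathbf v_k$ be the mean of the $\mathbf u_i$ over $C_k$. Then*

$$
\Big(\frac1T\sum_i\|\mathbf u_i-\mathbf v_{k(i)}\|^2\Big)^{1/2}\ \ge\ \frac{1-R(D)}8\ \operatorname*{avg}_{k<l}\ \min\Big\{1,\frac{\|\mathbf v_k-\mathbf v_l\|}D\Big\}.\tag{4}
$$

*In particular, a minimizer that fuses each cluster also fuses all $n$ points, so $\phi$ fails.*

The proof is in Appendix D. It compares $\mathbf U$ with a randomly shrunken copy of the imputed data. The shrinkage factor is drawn from the pairwise distances of $\mathbf U$ itself, which makes the unknown penalty cancel.

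Inequality (4) also limits approximate fusion. This matters for smooth penalties such as $H_1$, which need not produce exact ties.

For complete data, the condition $R(D_2)<1$ has a simple meaning. Every distance between two cluster means is smaller than the root mean square distance between two data points.

### 3.2 Comparison of penalties

To evaluate the certificate in our model, put
$$\theta=p_0+(1-p_0)\frac K{2M},\qquad \rho=1-\frac{(1-f)(\Gamma-s)}{1+fs}.$$

**Lemma 3.2.** *Assume A.1–A.3 with equidistant centres, and let $K\le2M$ or $p_0=1$. Then $\theta\le1$ and, for all $k\ne l$ and $i\neq j$,*
$$
\mathbb EB_{kl}=\rho\,\mathbb E\beta,\qquad 
\mathbb EH_{kl}\le\theta\,\frac MK\,\mathbb EB_{kl},\qquad 
\mathbb E\|\tilde{\mathbf x}_i-\tilde{\mathbf x}_j\|^2\le\frac{1+s}{1+fs}\,\mathbb ED_2^2 .
$$

The proof is in Appendix E. Lemmas 3.1 and 3.2 lead to our main lower bound.

**Theorem 3.3.** *Assume A.1–A.3 with equidistant centres, and let $K\le2M$ or $p_0=1$. Put $c_0=(1-f)/(4K)$. Each conclusion below holds with high probability.*

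*(a) If $(\Gamma-s)\,p_0\sqrt P\to\infty$, then $R(D_2)\le1-c_0(\Gamma-s)$, and all half-quadratic penalties fail.*

*(b) If in addition $\theta\le f$, then the same bound holds for $R(D_\infty)$, and all monotone penalties fail.*

*(c) If $(\Gamma-2s)\,p_0\sqrt P\to\infty$, then $R(D_\infty)\le1-c_0(\Gamma-2s)$, and all monotone penalties fail.*

The proof is in Appendix F. The events in the theorem do not depend on $\phi$, so the penalty may be chosen after seeing the data and the labels.

Under these assumptions, Theorems 2.3 and 3.3 show that $\Gamma$ is the exact threshold for half-quadratic penalties, and that $\ell_0$ attains it. When $\theta\le f$, the $\ell_0$ penalty is optimal among all monotone penalties. This holds, for example, if $K\le M$ and at least a fraction $2/K$ of the entries is missing on average.

### 3.3 Clusters without Missing Entries

Some condition is needed in part (b), because with complete data a monotone penalty can beat $\ell_0$. The example jumps at zero, stays flat, and then grows quadratically.

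**Theorem 3.4.** *Let $p_0=1$ and $K\ge10$. Suppose that squared distances are at most $a>0$ within clusters and at least $a+\Delta^2$ across clusters, where*
$$\frac{\Delta^2}a>\frac{K(K+15)}{2K-10}=\frac K2+O(1).\tag{5}$$
*Then a penalty $\phi(t)=\lambda\mathbf 1(t>0)+\gamma\,(t^2-t_0^2)_+$, with positive parameters depending only on $K,M,a,\Delta$, recovers the clusters.*

The proof is in Appendix G.

Under A.1 and A.2, squared distances have fluctuations of order at most $\sqrt P$. The theorem therefore applies with high probability whenever $s$ is a constant larger than the right side of (5). That value is below $\Gamma=K-1/M$ for $K\ge26$, and its ratio to $\Gamma$ tends to $1/2$ as $K\to\infty$. Hence the constant $2$ in Theorem 3.3(c) cannot be reduced.

## 4 Results

### 4.1 Study of the Threshold

For $K=10$ and $M=20$, formula (2) gives the following values.

| $p_0$ | 1 | 0.5 | 0.1 | 0.01 | 0.001 |
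|---|---|---|---|---|---|
| $\Gamma$ | 9.95 | 9.42 | 5.73 | 0.72 | 0.067 |

Take equidistant centres with $s=1$, and let $P$ be large. With high probability, every monotone penalty fails on the complete data, while the $\ell_0$ penalty succeeds after $99\%$ of the entries are deleted at random.

We can also compare with the constrained formulation. For uniform noise, the parameter $\kappa'$ of [1] satisfies $s=6/\kappa'^2$. By [1, Lemma 2.6] and a union bound over pairs, the constrained $\ell_0$ program succeeds with high probability on complete data when $s>5$, for any fixed $K$. Theorem 3.3 shows that this guarantee cannot be transferred to (1). No half-quadratic penalty achieves it for $K\ge6$, and no monotone penalty achieves it for $K\ge11$.

### 4.2 The Best Sampling Rate

Deleting entries weakens the preference for large groups, but it also discards information. The next theorem balances the two effects.

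**Theorem 4.1.** *Let $K\le2M$. Let the noise be standard Gaussian, let the centres have i.i.d. $\mathcal N(0,s)$ entries with $s$ bounded, and let the partition into $K$ clusters of size $M$ be uniformly random. Assume A.3 and put*
$$s_*=p_0+\frac1{p_0\sqrt P}.$$

*(a) If $s/s_*\to\infty$, the $\ell_0$ penalty of Theorem 2.3 recovers the clusters with high probability.*

*(b) Suppose that $s/s_*\to0$. Any procedure that uses the observed entries to select a monotone penalty and one of its global minimizers returns the true partition with probability at most $1/3+o(1)$.*

The proof is in Appendix H. The second term of $s_*$ is the statistical limit, in agreement with [11]. The first term is the cost of using formulation (1).

The minimum of $s_*$ is $2P^{-1/4}$, attained at $p_0=P^{-1/4}$. The distance between centres is about $\sqrt{2Ps}$. The best order achievable by (1) is therefore $P^{3/8}$, compared with $P^{1/2}$ on complete data.

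## 5 Discussion

Missing entries add no information. They help here because they correct a bias of the objective. On complete data, thresholding the pairwise distances already succeeds at distances of larger order than $P^{1/4}$. Thus the exponent $3/8$ is a limit of the formulation, and improving it requires more than a different monotone penalty or sampling rate.

The lower bounds do not cover hard data constraints, weights that vary from pair to pair, or local minimizers. In particular, a well-initialized reweighting algorithm may find the true partition below the threshold. Theorem 3.3 says that, with high probability, an output that induces this partition is not a global minimizer.

The probabilistic results assume fixed $K$ and $M$, equal cluster sizes and a common noise level. The choice of $\lambda$ in Theorem 2.3 uses the model parameters. Lemma 3.1 applies to any finite dataset with equal-sized clusters. We have not determined the optimal penalty when $K>2M$ and entries are missing.

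## 6 Conclusion

For finitely many equal-sized, equidistant clusters in high dimension, with $K\le2M$, formula (2) is the exact separation threshold of least-squares fusion clustering over all half-quadratic penalties. The $\ell_0$ penalty attains it, and other monotone penalties gain at most a factor of two. Random deletion of entries lowers the threshold by more than any such change of penalty.

## References

[1] S. Poddar and M. Jacob, "Clustering of data with missing entries using non-convex fusion penalties," arXiv:1709.01870, 2017.

[2] T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, "Clusterpath: an algorithm for clustering using convex fusion penalties," *ICML*, 2011.

[3] C. Zhu, H. Xu, C. Leng and S. Yan, "Convex optimization procedure for clustering: theoretical revisit," *NIPS*, 2014.

[4] D. Sun, K.-C. Toh and Y. Yuan, "Convex clustering: model, theoretical guarantee and efficient algorithm," *JMLR*, vol. 22, 2021.

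[5] A. Dunlap and J.-C. Mourrat, "Sum-of-norms clustering does not separate nearby balls," *JMLR*, vol. 25, 2024.

[6] C. H. Nguyen and H. Mamitsuka, "On convex clustering solutions," arXiv:2105.08348, 2021.

[7] W. Pan, X. Shen and B. Liu, "Cluster analysis: unsupervised learning via supervised learning with a non-convex penalty," *JMLR*, vol. 14, 2013.

[8] Y. Marchetti and Q. Zhou, "Solution path clustering with adaptive concave penalty," *Electron. J. Stat.*, vol. 8, 2014.

[9] S. Ma and J. Huang, "A concave pairwise fusion approach to subgroup analysis," *JASA*, vol. 112, 2017.

[10] J. T. Chi, E. C. Chi and R. G. Baraniuk, "k-POD: a method for k-means clustering of missing data," *Amer. Statist.*, vol. 70, 2016.

[11] B. Even, "Clustering Gaussian mixtures with missing data: computational and statistical thresholds," arXiv:2612.03565, 2026.

[12] P. Hall, J. S. Marron and A. Neeman, "Geometric representation of high dimension, low sample size data," *JRSS B*, vol. 67, 2005.

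[13] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE TPAMI*, vol. 14, 1992.

[14] S. Fortunato and M. Barthélemy, "Resolution limit in community detection," *PNAS*, vol. 104, 2007.

## Appendix A: Proof of Lemma 2.1

Put $q=1-p_0$. For real $m\ge2$, direct integration gives
$$g(m)=\int_q^1(y-q)\,y^{m-2}\,dy,\qquad (m-1)g(m)=p_0-\int_q^1y^{m-1}\,dy .$$

(a) The first formula shows that $g$ is positive and strictly decreasing. The second shows that $(m-1)g(m)$ is concave. The map $(x,y)\mapsto x^2/y$ is jointly convex and non-increasing in $y>0$. Hence
$$h(m)=g(M)\,\frac{(m-1)^2}{(m-1)g(m)}-(m-1)$$
is convex. Since $h(M)=0$ and $h(n)=(n-M)\Gamma$, we have $h(m)\le(m-M)\Gamma$ on $[M,n]$. Multiplying by $g(m)$ gives the claim.

(b) The ratio $g(n)/g(M)$ is the mean of $y^{n-M}$ under the density on $[0,1]$ proportional to $(y-q)_+\,y^{M-2}$. For $q<q'<1$, the likelihood ratio $(y-q')_+/(y-q)$ is non-decreasing and non-constant on $(q,1)$. The mean therefore increases strictly with $q$, so $\Gamma$ increases strictly with $p_0$.

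At $p_0=1$ we have $g(m)=1/m$, which gives $\Gamma=K-1/M$. As $p_0\to0$,
$$g(m)=\tfrac12p_0^2\left(1-\tfrac13(m-2)p_0+O(p_0^2)\right),$$
which gives the expansion of $\Gamma$. Finally, $\Gamma/p_0$ and $g(n)/p_0^2$ extend to positive continuous functions on $[0,1]$. ∎

## Appendix B: Proof of Lemma 2.2

There are finitely many forms $Q_\Omega$. The $r$-th term of $Z$ is therefore bounded in absolute value by a constant times $\mathbf 1(|\Omega_r|\ge2)\sum_ix_{ri}^2$. Since $\mathbb P(|\Omega_r|\ge2)\le\binom n2p_0^2$, its second moment is $O(p_0^2)$. The terms are independent, which gives the variance bound.

The average of $Q_{\Omega_r}$ over the sampling pattern is a translation-invariant quadratic form that does not depend on $r$. Such a form is a linear combination of the squares $(x_i-x_j)^2$. Summing over $r$ proves the statement about the mean.

Let $m=|A|$ and $N=|A\cap\Omega_r|$. Feature $r$ contributes
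$$\frac1N\sum_{i<j\in A\cap\Omega_r}(x_{ri}-x_{rj})^2$$
to $\mathrm{SS}(A)$, so this statistic is admissible. By symmetry, all $\binom m2$ pairs have the same expected coefficient. The coefficients sum to $(N-1)_+/2$, whose mean is $(mp_0-1+(1-p_0)^m)/2$. Each expected coefficient is thus $g(m)$. ∎

## Appendix C: Proof of Theorem 2.3

For a partition $\mathcal A$, define
$$J(\mathcal A)=\sum_{A\in\mathcal A}\big[\mathrm{SS}(A)-\lambda|A|(|A|-1)\big].$$
If $\mathbf U$ induces $\mathcal A$, then $F_\phi(\mathbf U)\ge J(\mathcal A)+\lambda n(n-1)$. Conversely, fitting an optimal centre to each group of $\mathcal A$ gives a value of $F_\phi$ that is at most this bound. It suffices to show that the true partition $\mathcal C$ is the unique minimizer of $J$.

Put $\eta=g(n)(s-\Gamma)/2$, which is positive for large $P$. Then $\lambda/P=g(M)+\eta$. Let the group containing point $i$ have $m_i$ points, of which $b_i$ lie outside $C_{k(i)}$. By (3),
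$$
\frac{\mathbb EJ(\mathcal A)}P\ge\sum_ie_i,\qquad e_i=(m_i-1)\big(g(m_i)-g(M)-\eta\big)+b_i\,g(m_i)\,s,
$$
where $e_i=0$ if $m_i=1$. For $\mathcal A=\mathcal C$ equality holds, with $e_i=-(M-1)\eta$ for all $i$.

If $m_i\le M$, the monotonicity of $g$ and the inequality $g(n)s\ge2\eta$ give
$$e_i+(M-1)\eta\ge(M-m_i)\eta+2b_i\eta .$$
If $m_i>M$, then $b_i\ge m_i-M$, and Lemma 2.1(a) gives
$$e_i+(M-1)\eta\ge(m_i-M)\big(g(m_i)(s-\Gamma)-\eta\big)\ge(m_i-M)\eta .$$

In both cases the excess is non-negative. It is at least $\eta$ unless the group of $i$ is exactly $C_{k(i)}$. Therefore, for every $\mathcal A\ne\mathcal C$,
$$\mathbb EJ(\mathcal A)-\mathbb EJ(\mathcal C)\ge P\eta\asymp p_0^2P(s-\Gamma).$$
By Lemma 2.2, each $J(\mathcal A)$ has standard deviation $O(p_0\sqrt P)$, which is $o(P\eta)$ by hypothesis. Chebyshev's inequality and a union bound over the finitely many partitions finish the proof. ∎

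## Appendix D: Proof of Lemma 3.1

**Step 1: eliminating the penalty.** For $\alpha\in[0,1]$, let $\mathbf U^\alpha$ have entries $\bar x_r+\alpha\tilde x_{ri}$. Then $\mathcal L(\mathbf U^\alpha)=(1-\alpha)^2T$. Its penalty is at most $n(n-1)\phi(\alpha D)$. This follows from Jensen's inequality for $\phi(\sqrt{\cdot})$ when $D=D_2$, and from monotonicity when $D=D_\infty$.

For a pair $i\ne j$, take $\alpha=\min\{1,\|\mathbf u_i-\mathbf u_j\|/D\}$. The optimality of $\mathbf U$ gives
$$F_\phi(\mathbf U)\le T\Big(1-\frac{\|\mathbf u_i-\mathbf u_j\|}D\Big)_+^2+n(n-1)\,\phi(\|\mathbf u_i-\mathbf u_j\|).$$
When we average over the pairs, the last term becomes the penalty of $\mathbf U$ and cancels. We obtain
$$\mathcal L(\mathbf U)\le\mathcal Q(\mathbf U):=T\operatorname*{avg}_{i<j}\Big(1-\frac{\|\mathbf u_i-\mathbf u_j\|}D\Big)_+^2 .\tag{6}$$

**Step 2: configurations that are constant on clusters.** Let $\mathbf V$ have columns $\mathbf v_{k(i)}$. Write $R=R(D)$ and put
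$$\alpha_{kl}=\min\Big\{1,\frac{\|\mathbf v_k-\mathbf v_l\|}D\Big\},\qquad G=f\operatorname*{avg}_{k<l}\,(2\alpha_{kl}-\alpha_{kl}^2).$$
Then $\mathcal Q(\mathbf V)=T(1-G)$. We show that $\mathcal L(\mathbf V)\ge T(1-RG)$.

With $W=\sum_k\mathrm{SS}(C_k)$, we have
$$\mathcal L(\mathbf V)=W+\sum_r\sum_kN_{rk}(v_{rk}-\bar x_{rk})^2 .$$
For any real numbers $y_k$,
$$\sum_kN_{rk}y_k^2=\sum_{k<l}\frac{N_{rk}N_{rl}}{N_r}(y_k-y_l)^2+\frac1{N_r}\Big(\sum_kN_{rk}y_k\Big)^2 .$$
Apply this with $y_k=v_{rk}-\bar x_{rk}$. In the special case $v_{rk}=\bar x_r$ the last term vanishes, which gives
$$T=W+\sum_{k<l}B_{kl}.\tag{7}$$
In general, dropping the last term gives
$$T-\mathcal L(\mathbf V)\le\sum_{k<l}\sum_r\omega_r\,(2d_rz_r-d_r^2),\qquad d_r=v_{rk}-v_{rl}.$$

Fix $k<l$ and write $\alpha=\alpha_{kl}$. Since $(d_r-\alpha z_r)^2\ge0$,
$$2d_rz_r-d_r^2\le\alpha^2z_r^2+2(1-\alpha)d_rz_r .$$
Also $(1-\alpha)\|\mathbf v_k-\mathbf v_l\|=(1-\alpha)\alpha D$. By the Cauchy–Schwarz inequality, the sum over $r$ is at most
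$$\alpha^2B_{kl}+2\alpha(1-\alpha)D\sqrt{H_{kl}}\le R\beta\,(2\alpha-\alpha^2).$$
Summing over $k<l$ and using $\beta\binom K2=fT$ gives $T-\mathcal L(\mathbf V)\le RTG$, as claimed.

**Step 3: comparing $\mathbf U$ with $\mathbf V$.** Put $\mathbf E=\mathbf U-\mathbf V$. The triangle inequality gives $|\sqrt{\mathcal L(\mathbf U)}-\sqrt{\mathcal L(\mathbf V)}|\le\|\mathbf E\|$. It also gives
$$
\big|\sqrt{\mathcal Q(\mathbf U)}-\sqrt{\mathcal Q(\mathbf V)}\big|^2\le\frac T{D^2}\operatorname*{avg}_{i<j}\|\mathbf e_i-\mathbf e_j\|^2\le\frac{2T}{(n-1)D^2}\|\mathbf E\|^2\le\|\mathbf E\|^2 .
$$
Combining these bounds with (6) and Step 2,
$$2\|\mathbf E\|\ge\sqrt T\big(\sqrt{1-RG}-\sqrt{1-G}\big)\ge\tfrac12\sqrt T\,(1-R)\,G .$$
Finally, $G\ge\frac12\operatorname{avg}_{k<l}\alpha_{kl}$, which proves (4). ∎

## Appendix E: Proof of Lemma 3.2

The bound $\theta\le1$ is immediate. All statistics in the lemma are admissible. By Lemma 2.2, their means are $P$ times the corresponding means for a single feature
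$$x_i=\sqrt s\,\chi_{k(i)}+\zeta_i,$$
where the $\chi_k$ and $\zeta_i$ are independent standard Gaussians. This model is symmetric under permutations of the clusters and under permutations within a cluster. We omit the feature index.

**The mean of $B_{kl}$.** By (3),
$$\mathbb ET=Pn(n-1)g(n)(1+fs),\qquad \mathbb EW=Pn(n-1)g(M)(1-f).$$
Using (7), symmetry, and $g(M)/g(n)=1+f\Gamma$, we obtain
$$\frac{\mathbb EB_{kl}}{\mathbb E\beta}=\frac1f\left(1-\frac{(1-f)(1+f\Gamma)}{1+fs}\right)=\rho .$$

**The mean of $H_{kl}$.** If $p_0=1$, then $\omega=M/K$ and the claim is immediate. Assume now that $K\le2M$.

Given a sampling pattern with $N_kN_l>0$, the mean of $z^2$ is $2s+1/N_k+1/N_l$. Other patterns contribute zero. By symmetry, it is enough to prove
$$\mathbb E[\omega^2Y]\le\theta\,\frac MK\,\mathbb E[\omega Y]\qquad\text{for }Y=1\text{ and for }Y=1/N_l .\tag{8}$$

Let $\mathbb E'$ denote expectation conditional on observing one fixed point of $C_k$ and one fixed point of $C_l$. For any function $\Psi$ of the counts,
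$$\mathbb E[N_kN_l\Psi]=M^2p_0^2\,\mathbb E'\Psi .$$
Under $\mathbb E'$, write $N=2+(n-2)t$. Then $t\in[0,1]$ and $\mathbb E't=p_0$. Given $t$, the other observed points form a uniformly random subset of size $N-2$. Hence $N_k$ and $N_l$ both have conditional mean $\mu=1+(M-1)t$. Their conditional covariance is non-positive, as for any multivariate hypergeometric law. Thus
$$\mathbb E'[N_kN_l\mid t]\le\mu^2,\qquad \mathbb E'[1/N_l\mid t]\ge1/\mu .$$

With $\ell(t)=\mu^2/N$, it follows that
$$
\frac{\mathbb E\,\omega^2}{\mathbb E\,\omega}=\frac{\mathbb E'[N_kN_l/N^2]}{\mathbb E'[1/N]}\le\frac{\mathbb E'[\ell/N]}{\mathbb E'[1/N]},
$$
$$
\frac{\mathbb E[\omega^2/N_l]}{\mathbb E[\omega/N_l]}=\frac{\mathbb E'[N_k/N^2]}{\mathbb E'[1/(NN_l)]}\le\frac{\mathbb E'[\ell/(N\mu)]}{\mathbb E'[1/(N\mu)]}.
$$
Both bounds are weighted means of $\ell(t)$, with weights that decrease in $t$. By Chebyshev's association inequality, the corresponding weighted means of $t$ are at most $p_0$.

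The function $\ell$ is the square of an affine function divided by a positive affine function, so it is convex. Since $\ell(0)=1/2$ and $\ell(1)=M/K$,
$$\ell(t)\le\frac12+t\Big(\frac MK-\frac12\Big).$$
The slope is non-negative because $K\le2M$. Both weighted means of $\ell$ are therefore at most $\frac12+p_0(\frac MK-\frac12)=\theta M/K$. This proves (8).

**The imputed distances.** We have $\mathbb ED_2^2=A_0(1+fs)$, where $A_0=2Png(n)$. Split $\mathbb E\|\tilde{\mathbf x}_i-\tilde{\mathbf x}_j\|^2$ into the contributions of $\zeta$ and of $\chi$.

The contribution of $\zeta$ is the same for all pairs, so it equals $A_0$. The contribution of $\chi$ takes one value $A_{\rm in}\ge0$ within clusters and another value $A_{\rm out}$ across clusters. These satisfy
$$(1-f)A_{\rm in}+fA_{\rm out}=fsA_0,$$
so $A_{\rm out}\le sA_0$.

It remains to check that $A_{\rm in}\le A_{\rm out}$. Set $\zeta=0$. Observed points in one cluster then have equal values, so $\tilde x_i\tilde x_j\ge0$ within a cluster. Since $\sum_j\tilde x_j=0$, symmetry gives $\mathbb E\tilde x_i\tilde x_j\le0$ across clusters. All the $\mathbb E\tilde x_i^2$ are equal, and hence $A_{\rm in}\le A_{\rm out}$.

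Every pair thus has mean squared distance at most $A_0(1+s)$. ∎

## Appendix F: Proof of Theorem 3.3

Put $\xi=1/(p_0\sqrt P)$. Since $\Gamma\le K$, each hypothesis implies $\xi\to0$. Each also implies $s<\Gamma$ for large $P$, and then $0\le\rho<1$. By Lemma 2.1(b), $1+fs\le1+f\Gamma\le K$.

The statistics $\beta$, $B_{kl}$, $H_{kl}$ and $\|\tilde{\mathbf x}_i-\tilde{\mathbf x}_j\|^2$ have means $O(p_0^2P)$, and $\mathbb E\beta\asymp p_0^2P$. By Lemma 2.2, each differs from its mean by $O_{\mathbb P}(\xi\,p_0^2P)$. Lemma 3.2 and the identity $D_2^2=K\beta/M$ give
$$
\frac{B_{kl}}\beta=\rho+O_{\mathbb P}(\xi),\qquad 
\frac{D_2^2H_{kl}}{\beta^2}\le\theta\rho+O_{\mathbb P}(\xi),\qquad 
\frac{D_\infty^2}{D_2^2}\le\frac{1+s}{1+fs}+O_{\mathbb P}(\xi).
$$
Since $\rho^2\le\rho$ and $\theta\le1$,
$$
R(D_2)^2\le\rho+O_{\mathbb P}(\xi),\qquad 
R(D_\infty)^2\le\rho\,\max\Big\{1,\frac{\theta(1+s)}{1+fs}\Big\}+O_{\mathbb P}(\xi).
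$$

(a) We have $1-\rho\ge4c_0(\Gamma-s)$ and $\xi=o(\Gamma-s)$. With high probability, $R(D_2)^2\le1-2c_0(\Gamma-s)$, and so $R(D_2)\le1-c_0(\Gamma-s)$.

(b) If $\theta\le f$, the maximum above equals $1$, and the same argument applies to $R(D_\infty)$.

(c) The maximum is at most $(1+s)/(1+fs)$, and
$$
\rho\,\frac{1+s}{1+fs}=\Big(1-\frac{(1-f)(\Gamma-s)}{1+fs}\Big)\Big(1+\frac{(1-f)s}{1+fs}\Big)\le1-4c_0(\Gamma-2s).
$$
We conclude as in (a).

In each case, Lemma 3.1 shows that all penalties of the stated class fail on the same event. ∎

## Appendix G: Proof of Theorem 3.4

By (5), we can choose $\vartheta\in(0,1)$ and $\nu$ such that
$$(K+15)\,a<\nu<\Big(1+\vartheta-\frac{10}K\Big)\Delta^2.\tag{9}$$
Define
$$\phi(t)=\frac{1-\vartheta}{2n}\left[\nu\,\mathbf 1(t>0)+\vartheta\Big(\frac{t^2}{(1-\vartheta)^2}-\Delta^2\Big)_+\right],$$
$$\mathcal G(\mathbf U)=n\|\mathbf X-\mathbf U\|^2+\sum_{i<j}\Big[\nu\,\mathbf 1(\mathbf u_i\ne\mathbf u_j)-\vartheta\min\{\|\mathbf u_i-\mathbf u_j\|^2,\Delta^2\}\Big].$$

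Translate the data so that $\sum_i\mathbf x_i=\mathbf 0$. Centring a non-centred $\mathbf U$ strictly lowers $F_\phi$, so we need only consider centred $\mathbf U$. For these, $\sum_{i<j}\|\mathbf u_i-\mathbf u_j\|^2=n\|\mathbf U\|^2$, and expanding the squares gives
$$F_\phi\big((1-\vartheta)\mathbf U\big)=\frac{1-\vartheta}n\,\mathcal G(\mathbf U)+\vartheta\|\mathbf X\|^2 .$$
Let $\mathbf U^0$ assign to each point its cluster mean. It suffices to prove that $\mathcal G(\mathbf U)\ge\mathcal G(\mathbf U^0)$, with strict inequality if $\mathbf U$ induces a wrong partition.

Let $A_i$ be the group of $i$ under $\mathbf U$. Put $y_i=|C_{k(i)}\setminus A_i|$ and $b_i=|A_i\setminus C_{k(i)}|$. Let $\sigma_i$, $\sigma_i^0$ and $\tau_i$ be the averages of $\|\mathbf x_i-\mathbf x_j\|^2$ over $j$ in $A_i$, $C_{k(i)}$ and $A_i\cap C_{k(i)}$, respectively. The distance assumptions give
$$\tau_i\le a,\qquad \sigma_i\ge\tau_i+\frac{b_i\Delta^2}n,\qquad \sigma_i^0\le\tau_i+\frac{y_ia}M.\tag{10}$$

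Within each cluster, the mean squared distance to the cluster mean is at most $a/2$. Two cluster means therefore have squared distance at least $(a+\Delta^2)-a=\Delta^2$. With $\nu'=\nu-\vartheta\Delta^2$, this gives
$$2\mathcal G(\mathbf U^0)=\sum_i\big[n\sigma_i^0+(n-M)\nu'\big].$$

Write $\mathbf u_i=\bar{\mathbf x}_{A_i}+\mathbf e_i$, where $\bar{\mathbf x}_{A_i}$ is the mean of the data in $A_i$. Then
$$\|\mathbf X-\mathbf U\|^2=\sum_i\big(\tfrac12\sigma_i+\|\mathbf e_i\|^2\big),\qquad\|\mathbf x_i-\bar{\mathbf x}_{A_i}\|^2\le\sigma_i .$$
For $i,j$ in the same cluster, the triangle and Cauchy–Schwarz inequalities give
$$\|\mathbf u_i-\mathbf u_j\|^2\le5\big(a+\sigma_i+\sigma_j+\|\mathbf e_i\|^2+\|\mathbf e_j\|^2\big).$$

In $\mathcal G$, an unfused pair within a cluster contributes at least $\nu-\|\mathbf u_i-\mathbf u_j\|^2$. An unfused pair across clusters contributes at least $\nu'$, and a fused pair contributes $0$. In the resulting bound on $2\mathcal G$, the coefficient of $\|\mathbf e_i\|^2$ is $2n-10y_i\ge0$. Dropping these terms,
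$$2\mathcal G(\mathbf U)\ge\sum_i\big[(n-10y_i)\sigma_i+y_i(\nu-5a)+(n-M-b_i)\nu'\big].$$

Since $n-10y_i\ge n(1-10/K)\ge0$, we may substitute (10). This yields
$$
2\mathcal G(\mathbf U)-2\mathcal G(\mathbf U^0)\ge\sum_i\Big[y_i\big(\nu-(K+15)a\big)+b_i\Big(\big(1+\vartheta-\tfrac{10}K\big)\Delta^2-\nu\Big)\Big].
$$
By (9), the right side is non-negative. It vanishes only if all $y_i$ and $b_i$ are zero, that is, only for the true partition. ∎

## Appendix H: Proof of Theorem 4.1

Given the partition, the model satisfies A.1–A.3 with equidistant centres and separation $s$. Put $\xi=1/(p_0\sqrt P)$, and recall that $\Gamma\asymp p_0$.

(a) The hypothesis gives $s/\Gamma\to\infty$ and $s/\xi\to\infty$. Thus $(s-\Gamma)/\xi\to\infty$, and Theorem 2.3 applies.

(b) By passing to subsequences, we may assume that $p_0/\xi$ either tends to infinity or is bounded.

In the first case, $s=o(\Gamma)$ and $(\Gamma-2s)/\xi\to\infty$. By Theorem 3.3(c), the probability of success tends to $0$.

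In the second case, $s^2p_0^2P\to0$, and we use a standard comparison with pure noise. Let $\mathbb P_0$ be the law of the observations when all entries are i.i.d. $\mathcal N(0,1+s)$, with the same sampling.

Fix the partition and the sampling pattern. The observed part of feature $r$ is a centred Gaussian vector with covariance $(1+s)\mathbf I+s\mathbf A_r$. Here $\mathbf A_r$ has entry $1$ for distinct observed points in the same cluster, and $0$ elsewhere. Let $y_j$ be the eigenvalues of $s\mathbf A_r/(1+s)$. They sum to zero and satisfy $1+y_j\ge1/(1+s)$.

Since $\log(1+y)\ge y-y^2/(1+y)$, the Kullback–Leibler divergence of this feature from its law under $\mathbb P_0$ is
$$-\frac12\sum_j\log(1+y_j)\le\frac{1+s}2\sum_jy_j^2\le\frac{s^2}2\|\mathbf A_r\|^2 .$$
Averaging over the sampling pattern and summing over the features gives at most $\frac12n(M-1)s^2p_0^2P$, which tends to $0$.

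By Pinsker's inequality, the law of the observations under each partition is within $o(1)$ of $\mathbb P_0$ in total variation. There are at least three equally likely partitions, and $\mathbb P_0$ does not depend on which one is true. Any procedure therefore succeeds with probability at most $1/3+o(1)$. ∎
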